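# UNKNOWN VALUES, KNOWN WINNERS: DECISION IDENTIFIABILITY IN LIFELONG ROBOT FLEETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner can know which plan is best without knowing what any plan is worth. For fleets that learn actuator reliabilities from positions alone, a recent theorem determines when the numerical difference between two one-step task values is identifiable. It leaves aside the sign of that difference and all longer horizons. We settle both questions. For any finite menu of policies, scored by finite-horizon tasks, discounted tasks, or long-run throughput, the winner is identifiable exactly when the observations span one subspace. That subspace is read from the irreducible factors across which the winner changes. It can have dimension one when the numerical criterion requires dimension $n-2$ for $n$ robots. For two one-step plans we compute it in polynomial time. For three plans, testing identifiability is coNP-hard, already on a grid. Finally, we remove the assumption of interior reliabilities from the numerical theorem. The resulting criterion separates the values that can be estimated at a uniform square-root rate from those that admit no uniformly consistent estimator.

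## 1 INTRODUCTION

Imagine a long queue that can leave a junction behind either of two robots. How much must the planner learn before it picks an exit? Predicting the gain from the better exit involves every robot in the queue. Picking that exit involves only the two leaders.

Anonymous (2027) answers the prediction question. Position feedback reveals $H\log q$, where $q$ is the reliability vector and $H$ is an exposure matrix. Theorem 1 of that paper shows that, for $q\in(0,1)^n$, a one-step value difference is identifiable exactly when every one of its monomials has its exponent vector in $\mathrm{row}(H)$. Its Appendix O points out that signs may need less information and that lifelong values are outside the theorem. We ask: *exactly which observations determine the best choice, and can this be checked efficiently?*

We give three answers. **A criterion:** for every finite menu and every horizon, the winner is identifiable exactly when $\mathrm{row}(H)$ contains a subspace $\mathcal W$ defined by factoring the value differences (Theorem 1). **A complexity threshold:** the criterion can be tested in polynomial time for two plans and is coNP-hard for three (Theorems 2 and 3). **A boundary theorem:** we characterize numerical identifiability on all of $[0,1]^n$ and prove that it is equivalent to uniform estimability (Theorem 4). The appendices contain all proofs.

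## 2 WHAT A FLEET OBSERVES AND WHAT IT VALUES

**Execution.** We use the model of Anonymous (2027). There are $n$ robots on a four-neighbor grid. A *plan* tells each robot to wait or to enter an adjacent cell, with distinct targets and no swaps. Actuator $i$ succeeds with probability $q_i$, independently across robots and steps. A robot that stays blocks the robot targeting its cell.

The movers of a plan form disjoint cycles and paths ending at vacancies. A mover's *dependency set* $D$ is its whole cycle, or the part of its path from the vacancy through that mover. It moves with probability $q^D=\prod_{i\in D}q_i$. If no robot starts at its goal, plan $P$ completes

$$r_P(q)=\sum_D b_D(P)\,q^D \tag{1}$$

tasks in expectation, where $b_D(P)$ counts the movers with dependency set $D$ that target their goals.

**Feedback.** A *design* is a finite list of configurations, each with a plan. Each round draws an entry independently, with fixed positive probabilities, and records which robots move. Let $\mathcal E$ be the family of dependency sets in the design, and let $H$ have rows $\mathbf 1_E^\top$ for $E\in\mathcal E$. Subtracting successive path prefixes shows that $H$ has the same row space as the exposure matrix of Anonymous (2027).

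Components move independently, and the products $q^E$ specify the law of each component. Two vectors in $[0,1]^n$ therefore give the same feedback law exactly when $q^E=(q')^E$ for all $E\in\mathcal E$. We call them *equivalent*. On $\Omega=(0,1)^n$, this means $\log q-\log q'\in\ker H$. A quantity is *identifiable* if it is constant on equivalence classes. The parameter domain is $\Omega$ until Section 5.

**Longer horizons.** In lifelong operation, each completed goal is replaced. Policies may be randomized and may react to observed motion, but neither policies nor goal generators take $q$ as an input.

**Lemma 1 (Lifelong values are rational).** *The expected number of tasks a policy completes in $T$ steps is a polynomial in $q$. If the policy and goal generator are time-homogeneous with finite memory, the discounted value and the long-run expected throughput are rational functions with denominators positive on $\Omega$.*

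A *menu* is a finite set of distinct rational functions $f_1,\dots,f_m$ with denominators positive on $\Omega$. Options with identical values are merged. A menu may represent a few plans, several lifelong controllers, or all deterministic stationary policies on a map.

The *winner is identifiable* if every equivalence class has an option that is optimal throughout the class. A rule that outputs $\widehat\jmath$ after $N$ rounds has *regret* $\max_j f_j(q)-\mathbb E_q f_{\widehat\jmath}(q)$.

## 3 LEARNING ENOUGH TO CHOOSE

### 3.1 Only some factors change the winner

For a polynomial $p=\sum_\beta c_\beta q^\beta$, define

$$\Delta(p)=\mathrm{span}\{\beta-\gamma:\ c_\beta\ne0,\ c_\gamma\ne0\}.$$

Write $f_j=F_j/F_0$ with $F_0>0$ on $\Omega$. Let $p_1,\dots,p_s$ be the distinct irreducible real factors, up to scalars, of $\prod_{j<k}(F_j-F_k)$.

A point of $\Omega$ is *generic* if no $p_i$ vanishes there. Near such a point the ranking of the options is strict and constant. A point of $\Omega$ is a *simple zero* of $p_i$ if $p_i$ is the only factor vanishing there and $\nabla p_i\ne0$. The zero set then divides a small neighborhood into two connected sides, each with a unique winner.

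Call $p_i$ a *switching factor* if these two winners differ at some simple zero. The *decision space* of the menu is

$$\mathcal W=\sum_{p_i\text{ switching}}\Delta(p_i). \tag{2}$$

It does not depend on the design.

**Theorem 1 (Decision identifiability).** *For every menu and every design, the following are equivalent.*

*(a) The winner is identifiable.*

*(b) $\mathcal W\subseteq\mathrm{row}(H)$.*

*(c) Some rule has regret $O(N^{-1/2})$, uniformly on each compact subset of $\Omega$.*

*If these conditions fail, there are $q^+,q^-\in\Omega$ and $c>0$ such that, for every $N$, every rule has regret at least $c$ at one of the two vectors. This holds even if the rule chooses design entries adaptively.*

**Idea of the proof.** An unobserved direction $u\in\ker H$ must be tangent to every surface where the winner changes. For an irreducible polynomial, tangency on a small piece of its zero set forces all its exponents to have the same inner product with $u$. Conversely, under (b), moving along $u$ multiplies each switching factor by a positive number, so none of them changes sign. Appendix A also handles ties and singular points.

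For two options, the switching factors have a direct description.

**Corollary 1 (The better of two policies).** *For a menu $\{f_1,f_2\}$, the switching factors are the irreducible factors of $F_1-F_2$ that have odd multiplicity and take both signs on $\Omega$. The winner is identifiable exactly when $f_1-f_2=gh$, where $g$ is an identifiable Laurent polynomial and $h\ge0$ on $\Omega$.*

Numerical identification is a special case of the decision problem: $f$ is identifiable exactly when its comparison with every constant has an identifiable winner. It has the following explicit form.

**Proposition 1 (Numerical values at any horizon).** *A value or value difference $F/G$, written in lowest terms, is identifiable exactly when all exponents of $F$ and $G$ lie in one coset of $\mathrm{row}(H)$.*

Taking $G=1$ and $F=r_P$ or $F=r_P-r_R$ recovers Theorem 1 of Anonymous (2027).

### 3.2 One ratio can decide a whole queue

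**A one-step comparison.** Place robots $a,s,b$ at $(0,1),(0,0),(0,-1)$, all with distant goals. For $j=1,\dots,\ell$, where $\ell\ge3$, place robot $j$ at $(j,0)$ with goal $(j-1,0)$. Both plans move this queue left. Plan $P$ also moves $a$ and $s$ up, whereas plan $R$ moves $b$ and $s$ down. Then

$$r_P-r_R=(q_a-q_b)\,q_s\sum_{j=1}^{\ell}q_1\cdots q_j .$$

The exponent vectors span a space of dimension $\ell+1=n-2$. Identifying the numerical difference therefore needs a design of at least that rank. By Corollary 1, however, $\mathcal W=\mathrm{span}\{e_a-e_b\}$.

A design with just two rotations, on $\{a,1,2,3\}$ and $\{b,1,2,3\}$, identifies the winner for every $\ell$. It identifies no individual reliability and no monomial of either value.

**A lifelong comparison.** Let each of $a,b,s$ shuttle between its own two adjacent goal cells. One controller alternates between $a$ and $s$, retrying each until it moves. Another alternates between $b$ and $s$. Their throughputs differ by

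$$\frac{2q_aq_s}{q_a+q_s}-\frac{2q_bq_s}{q_b+q_s}=\frac{2q_s^2\,(q_a-q_b)}{(q_a+q_s)(q_b+q_s)}.$$

The same two rotations identify the better controller without ever moving robot $s$.

## 4 TWO PLANS ARE EASY TO TEST; THREE ARE HARD

Corollary 1 asks whether a multivariate polynomial takes both signs. For one-step plans, the structure of legal motion reduces this question to at most $2n$ evaluations per factor.

Let $f=r_P-r_R=\sum_Dc_Dq^D$, and call $D$ a *term* if $c_D\ne0$. Write $\mathcal W(P,R)$ for the decision space, which is $\{0\}$ if $f=0$. For $f\neq0$, proceed as follows.

1. Link distinct variables $i,j$ occurring in $f$ if $f\,\partial_i\partial_jf\ne(\partial_if)(\partial_jf)$ as polynomials. Call the connected components *blocks*.
2. Fix a term $D_0$. For each block $I$, let $f_I$ be the sum of $c_Dq^D$ over the terms with $D\setminus I=D_0\setminus I$.
3. Keep $I$ if $f_I$ has terms $D,D'$ with $f_I(\mathbf 1_D)>0>f_I(\mathbf 1_{D'})$.

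**Theorem 2 (Two plans).** *We have $\mathcal W(P,R)=\sum_{I\text{ kept}}\Delta(f_I)$, and this space is computable in deterministic polynomial time. The sign of $r_P-r_R$, including ties, is identifiable exactly when $\mathcal W(P,R)\subseteq\mathrm{row}(H)$.*

**Idea of the proof.** The first two steps isolate the irreducible factors, using the derivative test of Shpilka & Volkovich (2010). The dependency sets of a plan form disjoint chains. Hence, if a plan wins under some pattern of faults, it also wins when only one of its dependency sets succeeds. The same reasoning applies to each factor (Appendix B).

Applying Theorem 2 to all pairs tests, in polynomial time, whether the *complete ranking* of a list of plans is identifiable. Identifying only the winner can need less information, but it is harder to test.

**Theorem 3 (Three plans, or one feedback law).** *The following problems are coNP-hard for one-step plans on an obstacle-free grid.*

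*(a) Given three plans at one state, decide whether the winner is identifiable. This holds even when the design consists of two of the three plans.*

*(b) Given two plans, a design consisting of one rotation, and the exact success probability of that rotation, decide whether one plan is optimal at every compatible $q\in\Omega$.*

**Idea of the proof.** Rotations in one plan represent the vertices of a planar graph, and rotations in another represent its edges. The largest possible advantage of the first plan is the graph's independence number. A third plan, or a known probability, supplies a threshold against which that advantage is compared (Appendix C).

Thus, unless P = NP, the efficient test extends neither to three plans nor to a single prescribed feedback law.

## 5 WHEN ROBOTS MAY ALMOST NEVER MOVE

Suppose robot 2 is observed only behind robot 1 on a vacancy path. The feedback reveals $q_1$ and $q_1q_2$, so $q_2$ passes the row-space test. Yet no sample size suffices for all $q$, because $q_1$ may be arbitrarily small. A uniform guarantee needs a finer condition.

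For an exponent vector $\beta$, let $U(\beta)=\{i:\beta_i>0\}$. Let $\pi_E$ be the probability that a round's plan has $E$ as a dependency set.

**Theorem 4 (Values on the closed cube).** *Let $f=\sum_\beta c_\beta q^\beta$ be a polynomial, such as a finite-horizon value or value difference. The following are equivalent.*

*(a) $f$ is identifiable on $[0,1]^n$.*

*(b) Every $\beta$ with $c_\beta\ne0$ has a representation*

$$\beta=\sum_{E\in\mathcal E,\ E\subseteq U(\beta)}\lambda_{\beta E}\,\mathbf 1_E,\qquad\lambda_{\beta E}\in\mathbb R. \tag{3}$$

*(c) Some estimators satisfy $\sup_{q\in\Omega}\mathbb E_q|\widehat f_N-f(q)|\to0$.*

*Under (b), set the remaining $\lambda_{\beta E}$ to zero and put $w_E=\sum_\beta|c_\beta\lambda_{\beta E}|$. There is an estimator with*

$$\sup_{q\in[0,1]^n}\mathbb E_q|\widehat f_N-f(q)|\le\sum_{E\in\mathcal E}w_E\sqrt{\frac{2}{N\pi_E}}. \tag{4}$$

**Idea of the proof.** If all robots outside $U(\beta)$ fail, only observations inside $U(\beta)$ remain informative. Conversely, every product $q^E$ used in (3) is at least $q^\beta$. This offsets the instability of dividing by a small probability (Appendix D).

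For example, take five robots and rotate each of their five four-robot subsets. The product $q_1\cdots q_5$ is never observed directly, but it is uniformly estimable at rate $N^{-1/2}$. No individual $q_i$ is uniformly estimable.

## 6 RELATED WORK

**Learning from products.** The feedback model and the interior one-step criterion are due to Anonymous (2027). That paper also treats ratios of two monomials (Proposition 7) and numerical differences within a menu (Corollary 1). Its bounds for indirectly observed products (Proposition 9) divide by lower bounds on success probabilities. Theorem 4 determines exactly when a bound free of that dependence exists. Inferring unmeasured products from a row space is established in network tomography (Chen et al., 2004). Skiredj et al. (2026) study sequential certification of a product whose factors are queried separately.

**Information sufficient for a decision.** The closest general result is that of Bennouna et al. (2025; 2026). They show that linear measurements determine the optimum of a linear program, over an open convex set of costs, exactly when they span the relevant edge directions. Observability conditions in linear partial monitoring have a similar form (Kirschner et al., 2023). We borrow the principle of examining boundaries between optimality regions. When every option is a single monomial, taking logarithms puts our problem in that linear setting. General task values have curved and singular boundaries, and some factors of a value difference never affect the choice. Theorem 1 covers these cases.

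Ye et al. (2026) prove hardness of computing the decision-relevant dimension of a linear program. Theorem 3 concerns only three explicitly listed options. Ahadi & Paynabar (2026) distinguish identifying risk differences from identifying a winning action, and van Seeventer & Salehkaleybar (2026) study sign identifiability of causal effects. Both use different observation models.

**Algebraic and geometric tools.** The step from tangency to divisibility is Darboux's classical argument for invariant algebraic hypersurfaces. Proposition 1 applies the standard description of rational scaling invariants (see Hubert & Labahn, 2013). Efficient factorization of sparse multiaffine polynomials is due to Shpilka & Volkovich (2010); the new ingredient in Theorem 2 is the sign test. Our reduction uses the cycle around a tree from spanning-tree coverage (Gabriely & Rimon, 2001).

## 7 CONCLUSION AND LIMITATIONS

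At every horizon, the information a fleet needs for a choice is one subspace, determined by the factors across which the winner changes. It can be far smaller than the information needed to predict the gain from that choice.

The results assume independent, stationary failures and a design whose entries can be repeated. The criterion covers lifelong values, but our polynomial-time algorithm covers one-step plans only. The constant in Theorem 1(c) depends on the menu, the design, and the compact set. On the closed cube we characterize numerical values and leave decisions open. We make no empirical claim about throughput.

## AI USE STATEMENT

An AI system derived these results and wrote the paper. The proofs have not been machine-checked.

## A PROOFS OF THE DECISION CRITERION

### A.1 Rational values

*Proof of Lemma 1.* Each of the $2^{nT}$ fault sequences has polynomial probability. Given that sequence, the expected task count does not depend on $q$. This proves the first claim.

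With finite memory, the positions, goals, and memories form a finite Markov chain. Its transition matrix $M(q)$ and expected reward vector $r(q)$ are polynomial. The value at discount $\rho\in[0,1)$ is $(I-\rho M)^{-1}r$, and $I-\rho M$ is nonsingular throughout $\Omega$.

Each entry of $M$ is a nonnegative combination of fault-pattern probabilities, so it is either identically zero or positive on $\Omega$. The recurrent classes therefore do not depend on $q$. Their stationary laws and absorption probabilities solve square linear systems with polynomial entries that are nonsingular throughout $\Omega$. Throughput is the absorption-weighted average of the stationary rewards, so Cramer's rule makes it rational. All denominators are nonzero on the connected set $\Omega$ and can be taken positive. □

### A.2 Three preliminary facts

**Scaling.** For $u\in\mathbb R^n$, let $\mathcal L_u=\sum_iu_iq_i\partial_i$. This is the derivative along $u$ in the coordinates $z=\log q$. Since $\mathcal L_uq^\beta=(u^\top\beta)q^\beta$, it does not raise degrees. For a nonzero polynomial $p$, it follows that

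$$p\mid\mathcal L_up\iff\mathcal L_up=\lambda p\text{ for some }\lambda\in\mathbb R\iff u\perp\Delta(p). \tag{5}$$

When these conditions hold,

$$p(e^{z+tu})=e^{\lambda t}p(e^z). \tag{6}$$

**Exceptional points.** We use the following standard dimension fact (Bochnak et al., 1998, Sections 2.8–2.9).

> (D) If $p\in\mathbb R[q_1,\dots,q_n]$ is irreducible and does not divide the polynomial $g$, then their common real zero set is a finite union of smooth manifolds of dimension at most $n-2$. For $n=1$ it is empty.

Call a point of $\Omega$ *exceptional* if it is neither generic nor a simple zero. We use the same three terms for the logarithms of such points.

**Lemma 2.** *Fix $u\in\mathbb R^n$. For almost every $z$, the segment $z+[0,1]u$ contains no exceptional point.*

*Proof.* At an exceptional point, either two distinct factors vanish, or a factor vanishes together with one of its partial derivatives that is not the zero polynomial. By (D), the logarithms of these points lie in a finite union $Z$ of manifolds of dimension at most $n-2$. The excluded $z$ lie in the image of $Z\times\mathbb R$ under the smooth map $(x,t)\mapsto x-tu$. Its domain has dimension at most $n-1$, so the image has measure zero. □

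**Sample means.** Let $M_E\sim\mathrm{Bin}(N,\pi_E)$ count the rounds whose plan has dependency set $E$. Let $\widehat p_E$ be the fraction of those rounds in which all of $E$ moves, with $\widehat p_E=1/2$ if $M_E=0$. Given $M_E$, its mean absolute error is at most

$$\frac1{2\sqrt{\max(M_E,1)}}\le\frac1{\sqrt{2(M_E+1)}}.$$

Since $\mathbb E[1/(M_E+1)]\le1/(N\pi_E)$, Jensen's inequality gives

$$\mathbb E_q|\widehat p_E-q^E|\le(2N\pi_E)^{-1/2}\qquad\text{for all }q\in[0,1]^n. \tag{7}$$

### A.3 Proof of Theorem 1

**If (b) fails, then (a) and (c) fail.** Choose a switching factor $p$ and a vector $u\in\ker H$ not orthogonal to $\Delta(p)$. By (5), $p$ does not divide $\mathcal L_up$.

Take a neighborhood of a simple zero of $p$ whose two sides have different winners. In this neighborhood, $\{p=0\}$ is a manifold of dimension $n-1$. By (D), it contains a point $e^z$ where $\mathcal L_up\ne0$. For small $t>0$, the vectors $q^\pm=e^{z\pm tu}$ lie on opposite sides. They are equivalent and have different unique winners $j^\pm$. Thus (a) fails.

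Every design entry has the same feedback law under $q^+$ and $q^-$. By induction on rounds, every adaptive rule has the same output law under both. One of $j^+,j^-$ is output with probability at most $1/2$. The regret at the corresponding vector is at least half the smaller of the two winning margins. This proves the last assertion of the theorem and refutes (c).

**(b) implies (a).** We first show that generic points $z$ and $z+u$ of $\log\Omega$ have the same winner whenever $u\in\ker H$.

Winners are locally constant at generic points. By Lemma 2, we may therefore perturb $z$ so that the segment between the two points contains no exceptional point. The segment lies in $\log\Omega$ by convexity. Along it, each $p_i$ is analytic and initially nonzero, so it has finitely many zeros. By (b) and (6), the switching factors have none. Every nongeneric point on the segment is thus a simple zero of a nonswitching factor. Both sides of such a zero have the same winner, which proves the claim.

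Now let $z\in\log\Omega$ be arbitrary. Choose generic points $z_\nu\to z$, and pass to a subsequence on which the winner is a fixed option $j$. We show that $j$ is optimal on the whole class of $z$.

Let $u\in\ker H$ with $z+u\in\log\Omega$. For large $\nu$, the segment $z_\nu+[0,1]u$ lies in $\log\Omega$. It starts at a generic point, so all but finitely many of its points are generic. By the claim, $j$ wins at all those points. By continuity, $j$ is optimal at $z_\nu+u$, and then at $z+u$.

**(a) implies (c).** Fix a common optimizer for each class. Put $y_E=\log\max(\widehat p_E,1/N)$, and let $H^+$ be the Moore–Penrose inverse of $H$. If some $q'\in\Omega$ satisfies $H^+H\log q'=H^+y$, output the optimizer of its class. This class is unique. Otherwise output option 1.

Fix a compact $K\subset\Omega$ and $q\in K$. Put

$$z=\log q,\qquad\varepsilon=\sum_E|\widehat p_E-q^E|,\qquad z'=z+H^+(y-Hz).$$

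The products $q^E$ are bounded away from zero on $K$. Hence there are constants $\eta,C>0$, independent of $q\in K$, with the following property. If $N\ge1/\eta$ and $\varepsilon\le\eta$, then $\|z'-z\|\le C\varepsilon$, and $z,z'$ lie in a fixed compact convex subset of $\log\Omega$.

In that case $H^+Hz'=H^+y$, so the output is optimal at $e^{z'}$. The values are Lipschitz in $z$ on the compact set, so the loss at $q$ is $O(\varepsilon)$. If $\varepsilon>\eta$, the loss is still $O(\varepsilon)$, because the values are bounded on $K$. Taking expectations and using (7) proves (c). □

### A.4 Two options and numerical values

*Proof of Corollary 1.* Near a simple zero of a factor $p$ of multiplicity $k$, the difference $f_1-f_2$ is $p^k$ times a nonvanishing continuous function. The winners on the two sides differ exactly when $k$ is odd.

A factor with a simple zero takes both signs. Conversely, suppose $p$ takes both signs on $\Omega$. Join points of opposite sign by a segment in log coordinates. By Lemma 2, a small translate of the segment keeps the endpoint signs and avoids exceptional points. It contains a zero of $p$, which must be simple. This proves the first statement.

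Suppose the winner is identifiable. Divide each switching factor by one of its monomials, and let $g$ be the product of these quotients. By Theorem 1, all exponents of $g$ lie in $\mathrm{row}(H)$, so $g$ is identifiable. The cofactor $h$ is a product of a constant, a monomial, even powers, factors that do not take both signs, and $1/F_0$. After negating $g$ and $h$ if necessary, $h\ge0$. Conversely, given such a factorization, option 1 is optimal on classes with $g\ge0$, and option 2 is optimal on the others. □

*Proof of Proposition 1.* Classes are convex in log coordinates. Hence $F/G$ is identifiable exactly when $G\,\mathcal L_uF=F\,\mathcal L_uG$ for all $u\in\ker H$. By coprimality, this identity implies $G\mid\mathcal L_uG$. By (5), $\mathcal L_uG=\lambda G$, and then $\mathcal L_uF=\lambda F$. These two equations in turn imply the identity. They say that $u^\top\beta$ is the same for every exponent $\beta$ of $F$ and $G$. Requiring this for all $u\in\ker H$ is the coset condition. □

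## B THE POLYNOMIAL-TIME TEST

A *chain family* is a family of nonempty sets that splits into chains under inclusion, with sets from different chains disjoint. The dependency sets of a plan form a chain family, and so does every subfamily.

A polynomial is *multiaffine* if it has degree at most one in each variable. Such a polynomial satisfies

$$g(q)=\sum_{U\subseteq[n]}g(\mathbf 1_U)\prod_{i\in U}q_i\prod_{i\notin U}(1-q_i). \tag{8}$$

**Lemma 3 (One dependency set is a witness).** *Let $g=\sum_{D\ne\varnothing}c_Dq^D$, and suppose its negative terms form a chain family. Then $g$ is negative somewhere on $\Omega$ exactly when $g(\mathbf 1_D)<0$ for some term $D$.*

*Proof.* Sufficiency follows from continuity. For necessity, (8) gives a set $U$ with $g(\mathbf 1_U)<0$. From each negative chain with a member inside $U$, take the largest such member. This gives disjoint subsets $D_1,\dots,D_k$ of $U$.

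Every negative term contained in $U$ is contained in exactly one $D_j$. Every positive term is nonempty, so it is contained in at most one $D_j$. Therefore

$$\sum_{j=1}^kg(\mathbf 1_{D_j})\le g(\mathbf 1_U)<0,$$

and some summand is negative. □

*Proof of Theorem 2.* Degrees in each variable add under multiplication. The irreducible factors of $f$ are therefore multiaffine, have multiplicity one, and use disjoint sets of variables.

If $i$ and $j$ occur in different factors, differentiation gives $f\,\partial_i\partial_jf=(\partial_if)(\partial_jf)$. If they occur in the same factor $p$, this identity would imply $p\,\partial_i\partial_jp=(\partial_ip)(\partial_jp)$. Then $p$ would divide a nonzero polynomial of smaller degree, which is impossible. The blocks are thus exactly the variable sets of the irreducible factors.

Write $p_I$ for the factor on block $I$. Because the factors use disjoint variables, $f_I$ is a nonzero constant times $q^{D_0\setminus I}p_I$. Hence $\Delta(f_I)=\Delta(p_I)$, and $f_I$ takes both signs on $\Omega$ exactly when $p_I$ does.

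The positive terms of $f_I$ are dependency sets of $P$, and its negative terms are dependency sets of $R$. Lemma 3 therefore applies to both $f_I$ and $-f_I$. So $I$ is kept exactly when $p_I$ takes both signs. Corollary 1 now gives the formula for $\mathcal W(P,R)$.

The polynomial $f$ has at most $2n$ terms, with integer coefficients of magnitude at most $n$. Each of the $O(n^2)$ identities in step 1 can be checked by expanding $O(n^2)$ products. The remaining work is evaluation and rational linear algebra, so the total time is polynomial.

It remains to treat ties. A nonswitching factor has one weak sign on $\Omega$, and hence at all vertices of the cube. It is nonzero at some vertex, so by (8) it never vanishes on $\Omega$. If $\mathcal W(P,R)\subseteq\mathrm{row}(H)$, then (6) shows that each switching factor has constant sign, possibly zero, on every class. The sign of $f$ is then identifiable. Conversely, an identifiable sign gives an identifiable winner, and Theorem 1 applies. □

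## C HARDNESS ON A GRID

We use two published results. First, vertex cover, and hence independent set, is NP-complete on planar graphs of maximum degree three (Garey & Johnson, 1977). Second, such a graph can be drawn in polynomial time on a polynomial-size lattice, with vertices at lattice points and edges along internally disjoint lattice paths (Tamassia & Tollis, 1989).

Let $\Gamma$ be such a graph, let $\alpha$ be its independence number, and let $k$ be an integer with $1\le k\le|V(\Gamma)|$. Deciding whether $\alpha\le k$ is coNP-hard.

### C.1 Rotations that encode a graph

Scale the drawing by three. From each edge path, delete one unit segment joining two interior lattice points. The remainder consists of disjoint lattice trees $T_v$, one for each vertex $v$. Replace every lattice point of these trees by a $2\times2$ tile of cells, and fill the tiles with robots.

The cells belonging to $T_v$ carry a Hamiltonian cycle. To build it, start with the four-cycle of each tile. For each tree edge, replace the two facing sides of the adjacent tiles by the two grid edges joining them. Each replacement merges two cycles, and no side is used twice. Orient the resulting cycle and let $C_v$ be its set of robots.

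For an edge $e=vw$, the facing sides of the two tiles at the deleted segment form a $2\times2$ square. Let $Q_e$ be its set of robots, and orient the square clockwise. The sets $Q_e$ are pairwise disjoint, avoid the tiles at graph vertices, and satisfy $Q_e\subseteq C_v\cup C_w$.

Assign goals as follows.

- For each $v$, one robot in the tile at $v$ has its next cell on the cycle of $C_v$ as its goal.
- For each $e$, choose one robot of $Q_e$ whose next cell on the square lies in the other tile. That cell is its goal.
- All other robots have goals at distance at least two.

The robots in the first group do not move when the squares rotate. The robots in the second group cannot reach their goals when the sets $C_v$ rotate. Rotating all $C_v$, or all $Q_e$, therefore has value

$$X=\sum_vq^{C_v}\qquad\text{or}\qquad Y=\sum_eq^{Q_e},$$

respectively.

**Lemma 4.** *The maximum of $X-Y$ on the closed cube is $\alpha$.*

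*Proof.* By (8), the maximum is attained at some $\mathbf 1_U$. Let $J=\{v:C_v\subseteq U\}$, and let $e(J)$ count the edges inside $J$. Then $X=|J|$ and $Y\ge e(J)$. Deleting one endpoint of each such edge leaves an independent set, so $|J|-e(J)\le\alpha$.

For equality, take a maximum independent set $J$ and $U=\bigcup_{v\in J}C_v$. Each $Q_{vw}$ meets both $C_v$ and $C_w$, so none is contained in $U$. □

### C.2 A threshold made from plans

Away from the graph, fill a rectangle of two rows and $k+3$ columns with robots. Let $B$ be the $2k+4$ robots in its first $k+2$ columns, and let $a,y$ be the remaining two.

The *small rotation* moves $B$ clockwise around its rectangle. The *large rotation* moves $B\cup\{a,y\}$ counterclockwise around the full rectangle. Every robot of $B$ has different targets in the two rotations.

Give $2k+2$ robots of $B$ their small-rotation targets as goals, and give the other two their large-rotation targets. The goal of $a$ is an adjacent empty cell, and the goal of $y$ is distant. Define four legal plans, in which all unmentioned robots wait.

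| Plan | Graph robots | Rectangle robots | Value |
|---|---|---|---|
| $P_0$ | rotate all $C_v$ | wait | $f_0=X$ |
| $P_1$ | rotate all $Q_e$ | small rotation | $f_1=Y+(2k+2)q^B$ |
| $P_2$ | rotate all $C_v$ | $a$ moves to its goal | $f_2=X+q_a$ |
| $P_3$ | rotate all $C_v$ | large rotation | $f_3=X+2q^Bq_aq_y$ |

The construction takes polynomial time.

*Proof of Theorem 3(a).* Use the menu $\{P_1,P_2,P_3\}$ and the design $\{P_1,P_2\}$. Both $f_1$ and $f_2$ are identifiable, and the feedback law does not depend on $q_y$.

Suppose $P_3$ is the unique winner at some $q\in\Omega$. The inequality $f_3>f_2$ gives $q^B>1/2$. The inequality $f_3>f_1$ then gives

$$X-Y>(2k+2-2q_aq_y)\,q^B>k.$$

So if $\alpha\le k$, Lemma 4 implies $f_3\le\max(f_1,f_2)$ everywhere. The better of $P_1,P_2$ is then optimal throughout each class, and the winner is identifiable.

Now suppose $\alpha\ge k+1$. Choose a point of the closed cube with $X-Y=\alpha$, $q_a=q_y=1$, and $q^B=\frac12+\frac1{4k}$. There,

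$$f_3-f_2=\frac1{2k}>0,\qquad f_3-f_1=\alpha-k-\frac12>0.$$

By continuity, $P_3$ is the unique winner at some point of $\Omega$. Changing $q_y$ to $1/4$ gives an equivalent point with $f_3<f_2$. The winner is therefore identifiable exactly when $\alpha\le k$. □

*Proof of Theorem 3(b).* Use the menu $\{P_0,P_1\}$. Let the design be the small rotation alone, with $q^B=k/(2k+2)$. On this class, the reliabilities of the graph robots are unrestricted and

$$f_1-f_0=k-(X-Y).$$

This is positive when those reliabilities are small, so $P_0$ is not optimal throughout the class. By Lemma 4 and continuity, $P_1$ is optimal throughout exactly when $\alpha\le k$. □

## D IDENTIFICATION AND ESTIMATION UP TO THE BOUNDARY

**Lemma 5 (Stability without a reliability floor).** *If $\beta\in\mathbb Z_{\ge0}^n$ has the representation (3), then for all $x,y\in[0,1]^n$,*

$$|x^\beta-y^\beta|\le\sum_E|\lambda_{\beta E}|\,|x^E-y^E|.$$

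*Proof.* By continuity, we may assume all coordinates are positive. For $t\in[0,1]$, put $q_i(t)=x_i^{1-t}y_i^t$. Logarithmic differentiation and (3) give

$$\frac d{dt}q(t)^\beta=\sum_E\lambda_{\beta E}\,\frac{q(t)^\beta}{q(t)^E}\,\frac d{dt}q(t)^E .$$

For $E\subseteq U(\beta)$ we have $\beta\ge\mathbf 1_E$ coordinatewise, so each ratio lies in $[0,1]$. Each $q(t)^E$ is an exponential function of $t$ and hence monotone. The integral of its absolute derivative is therefore $|x^E-y^E|$. Taking absolute values and integrating proves the lemma. □

*Proof of Theorem 4.* **(a) implies (b).** Fix $\beta\ne0$ with $c_\beta\ne0$, and let $U=U(\beta)$. The case $\beta=0$ is trivial. Restrict to vectors that vanish outside $U$ and lie in $(0,1)$ on $U$. There, $q^E=0$ unless $E\subseteq U$, and $f$ equals

$$f_U=\sum_{\gamma:\,U(\gamma)\subseteq U}c_\gamma q^\gamma .$$

Let $u\in\mathbb R^U$ be orthogonal to $\mathbf 1_E$ for every $E\in\mathcal E$ contained in $U$. Moving along $u$ in log coordinates preserves the feedback law, so $\mathcal L_uf_U$ vanishes on an open subset of $\mathbb R^U$. It is thus the zero polynomial. Its coefficient of $q^\beta$ is $c_\beta\,u^\top\beta$, so $u^\top\beta=0$. Since this holds for every such $u$, the representation (3) exists.

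**(b) implies (4), and hence (c).** Choose $\widehat q\in[0,1]^n$ to minimize $\sum_Ew_E|\widehat q^{\,E}-\widehat p_E|$, and put $\widehat f_N=f(\widehat q)$. Lemma 5, the triangle inequality, and minimality give

$$|f(\widehat q)-f(q)|\le\sum_Ew_E|\widehat q^{\,E}-q^E|\le2\sum_Ew_E|\widehat p_E-q^E|.$$

Taking expectations and using (7) proves (4).

**(c) implies (a).** Suppose $q,q'\in[0,1]^n$ are equivalent and $d=|f(q)-f(q')|>0$. Fix $N$, and let $\mathbb P_x$ be the law of the data under $x$. For every estimator and all $x,x'\in\Omega$, the triangle inequality gives

$$\mathbb E_x|\widehat f_N-f(x)|+\mathbb E_{x'}|\widehat f_N-f(x')|\ge|f(x)-f(x')|\,\bigl(1-\mathrm{TV}(\mathbb P_x,\mathbb P_{x'})\bigr).$$

The data take finitely many values, with probabilities polynomial in the parameter. As $x\to q$ and $x'\to q'$ within $\Omega$, the total variation distance tends to zero and the right side tends to $d$. The worst-case error over $\Omega$ is therefore at least $d/2$ for every $N$, contradicting (c). □
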